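# A Rounding Approach to Vizing's Conjecture for Nearly Perfect Coverings and Vertex-Transitive Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vizing's conjecture asserts that $\gamma(G\Box H)\ge\gamma(G)\gamma(H)$, where $\gamma$ is the domination number. Let $G$ have $n$ vertices and maximum degree $\Delta$. The conjectured inequality is known for every $H$ if $G$ attains the sphere-covering bound $\gamma(G)\ge n/(\Delta+1)$. We show that it suffices to nearly attain this bound. The exact inequality holds for every $H$ if $\gamma(G)\le n/(\Delta+1-10^{-6})$, or if $G$ is an abelian Cayley graph with $\gamma(G)\le(1+10^{-8})\,n/(\Delta+1)$. This proves the conjecture for all hypercubes of sufficiently large dimension, and for all grids and tori whose sides are sufficiently long in terms of the dimension.

We also prove the inequality up to a factor $1-O(\Delta^{-1/3}\log\Delta)$ for every vertex-transitive $G$ and every $H$. It holds exactly if both factors are vertex-transitive and one has degree at least $1000$.

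## 1 Introduction

Convex relaxations give short certificates for lower bounds in combinatorics. For domination, the simplest certificate adds up the linear constraints that every vertex be dominated. It shows that a graph with $n$ vertices and maximum degree $\Delta$ has domination number at least $n/(\Delta+1)$, which is the sphere-covering bound of coding theory. Equality requires a perfect code and is rare. However, hypercubes, grids and many other natural graphs come close.

Vizing's conjecture says that the domination number is supermultiplicative under Cartesian products. Gaar, Krenn, Margulies and Wiegele [9, 10] proposed to sort the two factors by order and domination number, and to find a sum-of-squares certificate for each resulting class. They found certificates for several classes in which the domination numbers are close to the orders, and Gaar and Siebenhofer [11] treated domination number one. As these authors point out, the conjecture was already known in their cases. This leaves the question whether simple certificates can establish it for new classes.

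We show that they can, when combined with randomized rounding. If the linear certificate above is almost tight for one factor, then the exact conjecture holds, whatever the other factor is. Here "almost tight" means that $n/\gamma(G)$ is within $10^{-6}$ of $\Delta+1$. For abelian Cayley graphs, a relative error of $10^{-8}$ is allowed. The conjecture follows for all sufficiently large hypercubes and for all grids and tori with sufficiently long sides. To our knowledge, these cases are new.

A simpler rounding applies to every vertex-transitive factor, however far it is from the sphere-covering bound. It gives the conjectured inequality up to a factor that tends to $1$ as the degree grows. The best earlier factor that we know for this class is the general bound $2/3$ of [1].

Section 2 collects definitions and earlier results. Section 3 turns the conjecture into a rounding problem, and Section 4 solves this problem without loss near the sphere-covering bound (Theorem 4.1). Section 5 treats vertex-transitive graphs (Theorems 5.3 and 5.4). Section 6 discusses what remains to be done.

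## 2 Backgrounds and Definitions

This section fixes our notation and states the results that we take from the literature.

### 2.1 Definitions from Graph Theory

All graphs are finite, simple and nonempty. For a set $A$ of vertices, $N[A]$ consists of $A$ and all its neighbors, and $A$ *dominates* the vertices in $N[A]$. The *domination number* $\gamma(G)$ is the least size of a set dominating all of $G$.

The *Cartesian product* $G\Box H$ has vertex set $V(G)\times V(H)$. Two pairs are adjacent if they agree in one coordinate and are adjacent in the other.

**Conjecture 2.1** (Vizing [18]). *All graphs $G$ and $H$ satisfy $\gamma(G\Box H)\ge\gamma(G)\gamma(H)$.*

We say that $G$ *satisfies Vizing's conjecture* if this inequality holds for every $H$.

Throughout, $G$ has vertex set $V$ and maximum degree $\Delta$, and we put
$$n=|V|,\qquad k=\gamma(G),\qquad r=\Delta+1,\qquad \kappa=n/k .$$
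The sphere-covering bound reads $\kappa\le r$. Neighborhoods without a subscript are taken in $G$. For $A\subseteq V$, we define the *undominated set* and the *interior*
$$U(A)=V\setminus N[A],\qquad I(A)=\{x\in V: N[x]\subseteq N[A]\}.$$
Thus $A\subseteq I(A)\subseteq N[A]$.

A graph is *vertex-transitive* if its automorphism group is transitive on its vertices. It is an *abelian Cayley graph* if $V$ is an abelian group and $N[x]=x+T$ for a fixed set $T=-T$ containing $0$.

### 2.2 Historical Notes

Barcalkin and German [3] proved the conjecture for graphs that can be covered by $\gamma(G)$ cliques, and for their spanning subgraphs with the same domination number. Hartnell and Rall [12] covered the graphs whose domination number exceeds their 2-packing number by at most one. Sun [17] settled the case $\gamma(G)=3$. The survey [5] describes further classes.

The result closest to Theorem 4.1 is Fisher's inequality $\gamma(G\Box H)\ge\gamma_f(G)\gamma(H)$, where $\gamma_f$ is the fractional domination number [8]. It proves the conjecture when the linear relaxation is exact, and otherwise loses the factor $\gamma_f(G)/\gamma(G)$.

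The result closest to Theorem 5.4 is due to Clark, Ismail and Suen [6]. They compared general upper and lower bounds on domination numbers. This handles pairs of regular graphs whose degrees are large and not too far apart.

For arbitrary pairs, Clark and Suen [7] proved the inequality up to a factor $1/2$. Building on work of Brešar [4], Steiner [16] raised the factor to about $0.5643$ in 2026, and Aliabadi and Krop [1] raised it to $2/3$.

### 2.3 Tools from Domination and Additive Combinatorics

We use the following published facts.

- **(F1)** Paths and cycles satisfy Vizing's conjecture (see [5]). Summing over components, so does every graph with $\Delta\le2$.
- **(F2)** A graph of order $m$ and minimum degree $d$ has domination number at most $m(1+\ln(d+1))/(d+1)$ (Arnautov and Payan; see [2, Chapter 1]).
- **(F3)** A graph of order $m$ and minimum degree at least $3$ has domination number at most $3m/8$ (Reed [15]).
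- **(F4)** Let $J$ and $T$ be finite nonempty subsets of an abelian group with $|J+T|=\mu|J|$. Then some nonempty $J'\subseteq J$ satisfies $|J'+T+T+T|\le\mu^3|J'|$ (Plünnecke; see [14]).
- **(F5)** For a fixed prime power $q$, the Hamming graph $K_q\Box\cdots\Box K_q$ with $d$ factors has domination number $(1+o(1))\,q^d/((q-1)d+1)$ as $d\to\infty$ (Kabatyanskii and Panchenko [13]).

## 3 Vizing's Conjecture as a Rounding Problem

Fix a graph $H$ and a minimum dominating set $D$ of $G\Box H$. We will turn $D$ into a random dominating set of $H$.

We call an element $(g,h)\in D$ a *token* with *position* $g$, and say that $h$ *holds* $g$. Let $A_h\subseteq V$ be the set of positions held by $h$. The vertex $h$ is *active at* $x\in V$ if $x\in N[A_h]$.

**Lemma 3.1.** *If $h$ is not active at $x$, then some neighbor of $h$ holds $x$.*

*Proof.* No token $(g,h)$ dominates $(x,h)$. Hence $(x,h)$ is dominated by a token $(x,h')$ with $h'$ adjacent to $h$. ∎

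For each $x\in U(A_h)$, we fix one such neighbor and denote it by $s(h,x)$.

To prove the conjecture for $G$ and $H$, it suffices to construct a random dominating set $S$ of $H$ with
$$n\,\mathbb E|S|\le\kappa|D|. \tag{1}$$
We call the left side the *cost*, and we think of each token as carrying a *budget* of $\kappa$.

**Example 3.2.** Choose $x\in V$ uniformly and let $S$ consist of the vertices active at $x$. By Lemma 3.1, $S$ dominates $H$. Its cost is $\sum_h|N[A_h]|\le r|D|$. This proves (1) when $\kappa=r$, a special case of Fisher's inequality. In general, we have to save a further $r-\kappa$ per token. □

To find these savings, we partition $H$. The pairing step in the next proof goes back to Brešar [4]; see also [16, Lemma 2.2].

**Lemma 3.3.** *Let $0<\eta<1$, and call $h$ heavy if $|U(A_h)|\le\eta n$. Then $V(H)$ can be partitioned into parts of three kinds:*

- *teams, which consist of at least two heavy vertices, all dominated by one vertex of $H$ called the leader;*
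- *stars, which are closed neighborhoods $N_H[z]$ of heavy vertices $z$;*
- *single vertices that are not heavy, called ordinary.*

*Every star holds at least $k$ tokens.*

*Proof.* In the subgraph induced by the heavy vertices, take an inclusion-minimal set of edges covering all non-isolated vertices. Each component formed by these edges has a vertex adjacent to all its other vertices. We make each component a team.

The remaining heavy vertices have no heavy neighbor. As long as two of them have a common neighbor, we make these two a team. The heavy vertices left over have pairwise disjoint closed neighborhoods, which contain no team member. These neighborhoods are the stars, and all other vertices are ordinary.

By Lemma 3.1, the positions held in $N_H[z]$ include $A_z\cup U(A_z)$, which dominates $G$. ∎

A leader need not belong to its team, and a star may contain edges that do not meet its center $z$.

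**Example 3.4.** Let $G=C_4$ and $H=K_2$, and let the two vertices of $H$ hold one position each, opposite on the cycle. Then the closed neighborhood $V(H)$ holds exactly $k=2$ tokens. Its budget pays for exactly one vertex of $S$. A star with exactly $k$ tokens likewise has nothing to spare, which is the main obstacle to an exact result. □

## 4 Methodology

### 4.1 Overview of the Methodology

The goal of this section is the following theorem.

**Theorem 4.1.** *Let $G$ have $n$ vertices and maximum degree $\Delta$. Then $G$ satisfies Vizing's conjecture if*

**(a)** *$\gamma(G)\le n/(\Delta+1-10^{-6})$, or*

**(b)** *$G$ is an abelian Cayley graph and $\gamma(G)\le(1+10^{-8})\,n/(\Delta+1)$.*

By (F1), we may assume $r\ge4$. For $r<20$, condition (b) implies (a), so in case (b) we may assume $r\ge20$. Put $\lambda=1$ in case (a) and $\lambda=r$ in case (b). In both cases,
$$\kappa\ge r-10^{-6}\lambda . \tag{2}$$

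We will perturb the rounding of Example 3.2. An ordinary vertex saves whenever it is left out because a neighbor was selected. That neighbor may lie in a star that cannot afford an extra vertex. We therefore let stars exchange one selected vertex for another. Such an exchange is impossible for certain *blocked* positions $x$, and we must show that these are not too frequent.

The steps are as follows.

- Step 1: Extract the core of a star.
- Step 2: Bound the blocked positions.
- Step 3: Round a star in three ways.
- Step 4: Draw a random dominating set.
- Step 5: Verify the budgets.

We apply Lemma 3.3 with $\eta=1/10$. In Steps 1 to 3, we fix a star $\Sigma=N_H[z]$ holding $k+e$ tokens, where $e\ge0$.

### 4.2 Extract the Core of a Star

Call a triple $(C,F,Y)$ *admissible* if
$$C\subseteq A_z,\qquad F\subseteq U(A_z),\qquad Y\subseteq V,\qquad N[C\cup Y]\cup F=V.$$
Fix an admissible triple that minimizes $|C|+|F|+1.1|Y|$. The *core* of $\Sigma$ consists of the tokens $(c,z)$ for $c\in C$ and $(f,s(z,f))$ for $f\in F$. All other tokens held in $\Sigma$ are *loose*.

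**Lemma 4.2.** *There are at most $11e$ loose tokens. Every $A\subseteq V$ satisfies*
$$|C\cap I(A)|+|F\cap N[A]|\le1.1|A|. \tag{3}$$
*In particular, $|F\cap N[x]|\le1$ for every $x\in V$.*

*Proof.* The triple $(A_z,U(A_z),\emptyset)$ is admissible, so $|C|+|F|+1.1|Y|\le k+e$. The set $C\cup F\cup Y$ dominates $G$, so $|C|+|F|+|Y|\ge k$. Hence $|Y|\le10e$ and $|C|+|F|\ge k-10e$. This leaves at most $11e$ loose tokens.

The triple $(C\setminus I(A),\,F\setminus N[A],\,Y\cup A)$ is also admissible, and minimality gives (3). The last claim is the case $A=\{x\}$. ∎

### 4.3 Bound the Blocked Positions

A position $x$ is *clean* if no loose token has its position in $N[x]$, and *dirty* otherwise. The set of *blocked* positions of $\Sigma$ is
$$Z_\Sigma=\{x\in C\cup N[F] : x\text{ is clean}\}.$$
The blocked positions are essentially dominated twice, once by $C$ and once by $F$. This limits their number.

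**Lemma 4.3.** *Let $A\subseteq V$, and put $a=|A|$, $\sigma=ra-|I(A)|$ and $J=Z_\Sigma\cap I(A)$. Then*
$$\max\{\sigma,\ (r-1)a-|J|\}\ge\lambda a/20 .$$

*Proof.* Let $x$ be clean. If $x\in U(A_z)$, then the token $(x,s(z,x))$ is in the core, so $x\in F$. Otherwise $z$ holds a position in $N[x]$, and this position lies in $C$. Thus $Z_\Sigma$ is contained in both $F\cup N[C]$ and $C\cup N[F]$.

For any $J'\subseteq Z_\Sigma$, put $c=|C\cap N[J']|$ and $f=|F\cap N[J']|$. The two inclusions give $|J'|\le f+rc$ and $|J'|\le c+rf$. Averaging them yields
$$|J'|\le\frac{r+1}{2}\,\bigl|(C\cup F)\cap N[J']\bigr| . \tag{4}$$
We also have $N[J]\subseteq N[A]$, because $J\subseteq I(A)$.

*Case (a).* We may assume $\sigma<a/20$. Since $|N[A]\setminus I(A)|\le\sigma$, inequality (3) gives
$$|(C\cup F)\cap N[J]|\le1.1a+\sigma\le\tfrac{23}{20}a .$$
As $r\ge4$, inequality (4) gives $|J|\le\frac58r\cdot\frac{23}{20}a=\frac{23}{32}ra$. Therefore
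$$(r-1)a-|J|\ge\left(\tfrac34-\tfrac{23}{32}\right)ra\ge a/8 .$$

*Case (b).* We claim that $|J|\le\frac56ra$. Suppose $J\ne\emptyset$, and put $\mu=|N[J]|/|J|$. By (F4), there is a nonempty $J'\subseteq J$ such that $M=J'+T+T+T$ has at most $\mu^3|J'|$ elements.

Every translate of a minimum dominating set is again dominating. By averaging, some translate $X$ satisfies $|X\cap M|\le|M|/\kappa$. The set $A'=X\cap M$ dominates $J'+T+T$, so $N[J']\subseteq I(A')$. Combining (4) with (3) for $A'$, we obtain
$$|J'|\le\frac{r+1}{2}\cdot1.1\cdot\frac{\mu^3|J'|}{\kappa}.$$
By (2) and $r\ge20$,
$$\mu^3\ge\frac{2(1-10^{-6})}{1.1\cdot1.05}>1.728=\left(\tfrac65\right)^3 .$$
Hence $|J|\le\frac56|N[J]|\le\frac56ra$, as claimed. It follows that
$$(r-1)a-|J|\ge\left(\tfrac{19}{20}-\tfrac56\right)ra\ge ra/10. \qquad ∎$$

### 4.4 Round a Star in Three Ways

Let $W(g)$ be the set of vertices of $\Sigma$ that hold $g$. A subset of $\Sigma$ is *valid at* $x$ if it contains $W(x)$ and dominates every vertex of $\Sigma$ that is active at $x$.

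**Lemma 4.4.** *For all $x,g\in V$ there are sets $R_0(x)$, $R_1(x)$ and $R_2(x,g)$, each valid at $x$, with the following properties.*

1. *Every vertex of $\Sigma$ active at $x$ lies in $R_0(x)\cup R_1(x)$.*
2. *If $x\notin Z_\Sigma$, then $W(g)\subseteq R_2(x,g)$.*
3. *The sizes satisfy*
$$\begin{aligned}
\sum_x|R_0(x)|&\le n+2e,\\
\sum_x|R_1(x)|&\le n+2e+33re,\\
\frac1n\sum_{x,g}|R_2(x,g)|&\le n+2e+12re .
\end{aligned}$$

*Proof.* Let $P$ be the set of positions held in $\Sigma$. Then $A_z\cup U(A_z)\subseteq P$ and $k\le|P|\le k+e$.

*The set $R_0$.* Put $R_0(x)=W(x)$ if $x$ is an isolated vertex of the induced subgraph $G[P]$. Otherwise put $R_0(x)=W(x)\cup\{z\}$. In the first case, the active vertices of $\Sigma$ are exactly those in $W(x)$. In the second case, $z$ dominates $\Sigma$. So $R_0(x)$ is nonempty and valid, and it contains $z$ whenever $z$ is active.

Let $Q$ be the set of non-isolated vertices of $G[P]$ outside $A_z$. Then
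$$\sum_x|R_0(x)|=(n-|P|)+(k+e)+|Q| .$$
Properly 2-color a spanning tree of each component of $G[P]$. Let $Q'$ be the larger of the two parts into which the colors divide $Q$. Each vertex of $Q'$ has a neighbor in $P\setminus Q'$. Thus $P\setminus Q'$ dominates $P\supseteq U(A_z)$. It also contains $A_z$, so it dominates $G$. Consequently $|Q|\le2(|P|-k)$, and the sum is at most $n+e+|P|-k\le n+2e$.

*The set $R_1$.* We distinguish three cases.

- If $x$ is dirty, let $R_1(x)$ consist of $R_0(x)$ and all vertices of $\Sigma$ active at $x$.
- If $x$ is clean and $F\cap N[x]=\{f\}$, put $R_1(x)=\{s(z,f)\}$.
- If $x$ is clean and $F\cap N[x]=\emptyset$, put $R_1(x)=R_0(x)$.

These cases are exhaustive by Lemma 4.2. Validity needs checking only in the second case. There, only $z$ and $s(z,f)$ can be active, and they are adjacent. Moreover $x\notin A_z$, because $f\in U(A_z)$. Hence $W(x)\subseteq\{s(z,f)\}$, and $R_1(x)$ is valid.

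In the third case only $z$ can be active. Since an active $z$ lies in $R_0(x)$, property 1 holds in all three cases.

For clean $x$ we have $|R_1(x)|\le|R_0(x)|$. For dirty $x$, let $\ell(x)\ge1$ count the loose tokens with position in $N[x]$. At most $2+\ell(x)\le3\ell(x)$ vertices of $\Sigma$ are active at $x$. As $\sum_x\ell(x)\le11re$, the second size bound follows.

*The set $R_2$.* Again there are three cases.

- If $x$ is dirty, put $R_2(x,g)=R_0(x)\cup W(g)$.
- If $x$ is clean, $x\notin Z_\Sigma$ and $g\in P$, put $R_2(x,g)=W(g)$.
- Otherwise, put $R_2(x,g)=R_0(x)$.

In the second case, $W(x)$ is empty and only $z$ can be active. Every nonempty subset of $\Sigma$ dominates $z$, so $W(g)$ is valid. Validity in the other cases, and property 2, are immediate.

For clean $x$, the average of $|R_2(x,g)|-|R_0(x)|$ over $g$ is at most
$$\frac1n\sum_{g\in P}(|W(g)|-1)=\frac{k+e-|P|}{n}\le\frac en .$$
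For dirty $x$, it is at most $(k+e)/n\le1+e/n$. There are at most $11re$ dirty positions, so these averages sum to at most $11re+e\le12re$. ∎

### 4.5 Draw a Random Dominating Set

Put $p=10^{-2}$ and $\tau=10^{-4}$. Choose $x$ and $g$ uniformly from $V$, and choose $j\in\{0,1,2,3\}$ as in the table, all independently. We select a set $R\subseteq V(H)$ as follows.

| $j$ | Probability | In each star | Outside the stars |
|---|---|---|---|
| 0 | $1-2p-\tau$ | $R_0(x)$ | the holders of $x$ |
| 1 | $p$ | $R_1(x)$ | the holders of $x$, and each other vertex active at $x$ independently with probability $1/2$ |
| 2 | $p$ | $R_2(x,g)$ | the holders of $x$ |
| 3 | $\tau$ | $R_0(x)$ | the holders of $x$ and the holders of $g$ |

Let $S$ consist of $R$, the leaders of all teams, and the ordinary vertices not dominated by $R$.

**Lemma 4.5.** *The set $S$ always dominates $H$.*

*Proof.* The set $R$ contains every holder of $x$. By Lemma 3.1, it dominates every vertex not active at $x$. Active vertices in stars are dominated by validity. Team members are dominated by their leaders, and ordinary vertices are dominated by the definition of $S$. ∎

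### 4.6 Verify the Budgets

*Proof of Theorem 4.1.* We show that the cost of each part of the partition is at most the budget of the tokens it holds. Summing over the parts then gives (1).

*Stars.* By Lemma 4.4, a star holding $k+e$ tokens costs
$$n\,\mathbb E|R\cap\Sigma|\le n+2e+45pre\le n+0.95re\le n+\kappa e=\kappa(k+e).$$

*Teams.* A leader costs $n$, which we divide equally among the members of its team. Let $h$ be a member and put $a=|A_h|$. Since $h$ is heavy, $ra\ge0.9n$. The cost charged to $h$ is therefore at most
$$\frac n2+n\Pr(h\in R)\le\frac59ra+a+pra+\tau a\le0.82ra\le\kappa a .$$

*Ordinary vertices.* Let $h$ be ordinary. Write $A=A_h$, $a=|A|$, $U=U(A)$, $I=I(A)$ and $\sigma=ra-|I|$. Then $|U|>n/10$ and $\sigma\ge0$.

Call $h$ *spared* if it is not in $R$ but has a neighbor in $R$. Leaders have already been paid for, so the cost of $h$ is $c(h)=n\Pr(h\text{ is not spared})$. We condition on $x$.

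- Let $x\in U$. By Lemma 3.1, $h$ is spared unless $j=3$ and $g\in A$. These positions contribute $\tau a|U|/n$ to $c(h)$.

- Let $x\in N[A]\setminus I$. Choose $y\in N[x]\cap U$. The neighbor $h'=s(h,y)$ is active at $x$, and $h$ does not hold $x$. If $h'$ lies outside the stars, the outcome $j=1$ spares $h$ with conditional probability at least $1/4$. If $h'$ lies in a star, it belongs to $R_0(x)$ or to $R_1(x)$. Accordingly, $j=0$ spares $h$, or $j=1$ spares it with conditional probability at least $1/2$. In all cases, $h$ is spared with probability at least $p/4$.

- Let $x\in I\setminus A$, and suppose $g\in U$. Then $h$ holds neither $x$ nor $g$. If $s(h,g)$ lies outside the stars, then $j=3$ spares $h$. If $s(h,g)$ lies in a star $\Sigma$ and $x\notin Z_\Sigma$, then $j=2$ spares $h$.

For $g\in U$, define
$$w(g)=\begin{cases}\tau\,|I\setminus A|&\text{if $s(h,g)$ lies outside the stars},\\ p\,|I\setminus(A\cup Z_\Sigma)|&\text{if $s(h,g)$ lies in the star $\Sigma$}.\end{cases}$$
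The three observations give
$$c(h)\le\frac{\tau a|U|}{n}+|N[A]|-\frac p4|N[A]\setminus I|-\frac1n\sum_{g\in U}w(g).$$
Now $\sigma$ is the sum of the nonnegative terms $ra-|N[A]|$ and $|N[A]\setminus I|$. Since $|U|\le n$, we obtain
$$ra-c(h)\ge\frac1n\sum_{g\in U}\Bigl(\frac p4\sigma+w(g)-\tau a\Bigr). \tag{5}$$

We claim that every summand is at least $10^{-5}\lambda a$. If $s(h,g)$ lies outside the stars, then $p/4\ge\tau$ shows that the summand is at least
$$\tau(\sigma+|I|-2a)=\tau(r-2)a\ge\tau ra/2\ge10^{-5}\lambda a .$$
If $s(h,g)$ lies in a star $\Sigma$, put $J=Z_\Sigma\cap I$. Then $w(g)\ge\frac p4\max\{0,|I|-a-|J|\}$. By Lemma 4.3, the summand is at least
$$\frac p4\max\{\sigma,(r-1)a-|J|\}-\tau a\ge\Bigl(\frac p{80}-\tau\Bigr)\lambda a\ge10^{-5}\lambda a .$$

As $|U|>n/10$, inequalities (5) and (2) give $c(h)\le(r-10^{-6}\lambda)a\le\kappa a$. This proves (1) and the theorem. ∎

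### 4.7 Apply the Theorem

**Corollary 4.6.** *The following graphs satisfy Vizing's conjecture:*

1. *for each prime power $q$, all Hamming graphs $K_q\Box\cdots\Box K_q$ with sufficiently many factors, and in particular all hypercubes of sufficiently large dimension;*
2. *every Cartesian product of $d$ paths or cycles, each with at least $2d(2d+1)\cdot10^6$ vertices.*

*Proof.* Hamming graphs are abelian Cayley graphs, so the first claim follows from (F5) and Theorem 4.1(b).

For the second claim, let the factors have orders $m_1,\dots,m_d$. Here $r=2d+1$. Each of the $r$ sets
$$\Bigl\{v\in\mathbb Z^d:\ \sum_i iv_i\equiv b \pmod r\Bigr\}$$
dominates $\mathbb Z^d$. One of them has at most $\prod_i(m_i+2)/r$ points in the box $\prod_i[0,m_i+1]$. Moving each of these points to the nearest point of $\prod_i[1,m_i]$ gives a dominating set of $G$. Hence
$$\kappa\ge r\prod_i\frac{m_i}{m_i+2}\ge r\Bigl(1-\sum_i\frac2{m_i}\Bigr)\ge r-10^{-6},$$
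and Theorem 4.1(a) applies. ∎

**Remark 4.7.** The theorem also gives classes with certificates in the model of [9]. Enlarge the ideal of that paper by all products of $\Delta+1$ distinct edge variables at a vertex of $G$, which bounds the degrees by $\Delta$. Suppose that $k_{\mathcal G}\le n_{\mathcal G}/(\Delta+1-10^{-6})$. Then $\sum x_{gh}-k_{\mathcal G}k_{\mathcal H}$ is nonnegative on the variety for all $n_{\mathcal H}$ and $k_{\mathcal H}$. By [10, Lemma 2.8], it is a real sum of squares modulo the enlarged ideal. We make no claim about the degree of this certificate.

## 5 Further Results for Vertex-Transitive Graphs

We now drop the assumption that $G$ is close to the sphere-covering bound. Symmetry provides a different inequality, by the standard device of covering with random translates.

**Lemma 5.1.** *If $G$ is vertex-transitive, then every $A\subseteq V$ satisfies*
$$k\le2|A|+\frac{|U(A)|^2}{n}\qquad\text{and}\qquad k\le2|A|+\frac{|U(A)|}{\sqrt\kappa}.$$

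*Proof.* Write $U=U(A)$, and let $\varphi$ be a uniformly random automorphism. The set $A\cup\varphi(A)\cup(U\cap\varphi(U))$ dominates $G$, and $\mathbb E|U\cap\varphi(U)|=|U|^2/n$. This proves the first inequality. The second is trivial if $|U|\ge k\sqrt\kappa$, and follows from the first otherwise. ∎

Thus a set that leaves very few vertices undominated has at least about $k/2$ elements. This is just what a team needs to pay for its leader.

### 5.1 An Arbitrary Second Factor

The next rounding adapts the sampling and alteration proof of (F2) in [2].

**Proposition 5.2.** *Let $G$ and $H$ be any graphs and let $0<\eta<1$. Let $m$ be the least size of a set $A\subseteq V$ with $|U(A)|\le\eta n$. Then*
$$\gamma(H)\le\gamma(G\Box H)\left(\frac1{\min\{k,2m\}}+\frac{3+\eta^{-1}\ln r}{n}\right).$$

*Proof.* Apply Lemma 3.3. Each team holds at least $2m$ tokens and each star holds at least $k$. So there are at most $|D|/\min\{k,2m\}$ leaders and star centers. They dominate every vertex that is not ordinary.

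Choose $t=1+\lceil\eta^{-1}\ln r\rceil$ independent uniform positions, and select all their holders. The expected number of these holders is at most $t|D|/n$. By Lemma 3.1, an ordinary vertex $h$ remains undominated only if all $t$ positions lie in $N[A_h]$. This has probability at most
$$\frac{r|A_h|}{n}(1-\eta)^{t-1}\le\frac{|A_h|}{n}.$$
Adding the undominated vertices therefore adds at most $|D|/n$ vertices in expectation. Finally, $t+1\le3+\eta^{-1}\ln r$. ∎

**Theorem 5.3.** *Suppose that $G$ is vertex-transitive, or that $\gamma(G)\le2n/(\Delta+1)$. Then every graph $H$ satisfies*
$$\gamma(G\Box H)\ge\left(1-\frac{2\,(1+\ln(\Delta+1))}{(\Delta+1)^{1/3}}\right)\gamma(G)\,\gamma(H).$$

*Proof.* Put $\xi=(1+\ln r)/r^{1/3}$. We may assume $\xi<1/2$, so $r>8$. Under either hypothesis we have $\kappa\ge r/(1+\ln r)$, using (F2) in the vertex-transitive case. Hence $\xi\kappa\ge r^{2/3}$.

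We apply Proposition 5.2 with $\eta=\sqrt{\xi/\kappa}\le\xi$. If $G$ is vertex-transitive, Lemma 5.1 gives $2m\ge k-\eta^2n=(1-\xi)k$. Under the other hypothesis, $2m\ge2(1-\eta)n/r\ge(1-\xi)k$. Moreover,
$$k\cdot\frac{3+\eta^{-1}\ln r}{n}=\frac3\kappa+\frac{\ln r}{\sqrt{\xi\kappa}}\le\frac{3\xi}{r^{2/3}}+\frac{\ln r}{r^{1/3}}\le\xi .$$
Therefore
$$k\,\gamma(H)\le|D|\left(\frac1{1-\xi}+\xi\right)\le\frac{|D|}{1-2\xi}. \qquad ∎$$

### 5.2 Two Vertex-Transitive Factors

If $H$ is also vertex-transitive, a direct count removes the error term once one degree is large. In contrast to the method of [6], the two degrees may be arbitrarily far apart.

**Theorem 5.4.** *If $G$ and $H$ are vertex-transitive and one of them has degree at least $1000$, then $\gamma(G\Box H)\ge\gamma(G)\gamma(H)$.*

*Proof.* By symmetry, assume that $\Delta\ge1000$ and that $H$ has degree $d\le\Delta$. By (F1), we may assume $d\ge3$. Put
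$$\beta=\frac{\gamma(H)}{|V(H)|},\qquad \delta=\sqrt{\frac{1+\ln r}{r}}<0.089 .$$
By (F2), $\kappa^{-1/2}\le\delta$. By Lemma 3.1, $\sum_h|U(A_h)|\le d|D|$. Summing the second inequality of Lemma 5.1 over all sets $A_h$ gives $k|V(H)|\le(2+d\delta)|D|$. It remains to show that $\beta(2+d\delta)\le1$.

For $d\le7$, this follows from (F3), since $\frac38(2+7\cdot0.089)<1$.

For $d\ge8$, put $y=\ln(d+1)\in[\ln9,\ln r]$. By (F2),
$$\beta(2+d\delta)\le\psi(y):=(1+y)\bigl(2\exp(-y)+\delta\bigr).$$
The function $\psi$ is convex for $y\ge1$, so it suffices to check the endpoints. We have $\psi(\ln9)<0.996$. Also
$$\psi(\ln r)=\frac{2(1+\ln r)}{r}+\frac{(1+\ln r)^{3/2}}{\sqrt r},$$
which is decreasing for $r\ge1001$ and is less than $0.72$ at $r=1001$. ∎

## 6 Conclusions and Future Work

We have shown that a nearly tight sphere-covering certificate for one factor implies the exact inequality of Vizing for every second factor. This covers all sufficiently large hypercubes, and all grids and tori with sufficiently long sides. We have also proved the inequality asymptotically for all vertex-transitive graphs of growing degree.

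The constants are not optimized, and the results say little about small graphs. For instance, the factor in Theorem 5.3 exceeds $2/3$ only from degrees of order $10^6$ on. It would be interesting to know how far the constants in Theorem 4.1 can be raised, and whether part (b) needs the group structure.

Replacing the hypothesis of Theorem 4.1 by $\gamma(G)\le(1+\varepsilon)\gamma_f(G)$ would give a statement equivalent to the full conjecture. Indeed, adding isolated vertices to $G$ brings $\gamma(G)/\gamma_f(G)$ arbitrarily close to $1$, and it leaves $\gamma(G\Box H)-\gamma(G)\gamma(H)$ unchanged.

We have not proved the exact inequality for a general vertex-transitive $G$ and an arbitrary $H$. The sampling in Proposition 5.2 overspends on stars that hold close to $k$ tokens. Removing this loss appears to require a substitute for Lemma 4.3 far from the sphere-covering bound, and a finer treatment of teams with two members.
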